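# Statistical Optimal Transport via Factored Velocity Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a Wasserstein distance can be estimated at a rate governed by the intrinsic dimension of the *displacements*, even when both distributions are full-dimensional. Suppose that the optimal map is continuous, and that its displacements are bounded and lie on an unknown $s$-dimensional $C^2$ submanifold of $\mathbb R^d$. We assume no bound on the curvature or volume of this manifold, and no modulus of continuity. For sub-Gaussian distributions, the squared distance can then be estimated from $n$ samples at the rate $(d/n)^{2/\max(s,4)}$, up to logarithms and constants depending only on $s$. If the source breaks into $k$ fragments that each move in this way, $d$ is replaced by $kd$. On the unit ball we also obtain a rate free of $d$. The exponent of $n$ is minimax optimal in fixed dimension, and without continuity even one-dimensional displacements suffer from the curse of dimensionality. The main tool is a dimension-free covering theorem for foliations by affine subspaces.

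## 1. INTRODUCTION

Optimal transport compares two populations by finding the cheapest way to move one onto the other. From samples in $\mathbb R^d$, the squared Wasserstein distance cannot in general be estimated much faster than $n^{-2/d}$. High-dimensional applications therefore need structural assumptions.

Forrow et al. [FHN+19] proposed to look for structure in the motion. Their guiding picture is a population of a few cell types, each pushed in its own way. They introduced an estimator based on couplings of low *transport rank*, proved a uniform law for its objective, and observed in simulations that a sample size proportional to $d$ keeps the error bounded. They obtained no rate for the distance itself, and pointed out that this would need a structural description of the optimal coupling. Transport rank is not yet such a description: in their main example, a cube that breaks into four translated pieces, the optimal coupling has infinite transport rank.

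We give a description that covers their examples, and derive rates from it. It has two parameters: the number $k$ of fragments, and the dimension $s$ of the manifold of velocities available to each fragment. The manifolds are unknown, may be curved, and may span all of $\mathbb R^d$. The marginals need not be smooth, clustered or low-dimensional.

We recall background in §2 and describe the model in §3. The estimator is defined in §4, and upper and lower bounds are stated in §5. Examples follow in §6. Proofs are in the appendices.

**Notation.** We write $B_r$ for the closed Euclidean ball of radius $r$ about the origin, $\Pi_V$ for the orthogonal projection onto $V$, $Pf=\int f\,dP$, and $\Lambda=\log(en)$. The symbols $\vee$ and $\wedge$ denote maximum and minimum. Positive constants $c,C$ depend only on their subscripts. The relation $a\lesssim b$ means $a\le C_s\Lambda^{C_s}b$, so it hides no dependence on $d$ or $k$. A random vector is *sub-Gaussian* if $\mathbb P(|\langle e,X\rangle|>t)\le2e^{-t^2/2}$ for all unit vectors $e$ and all $t>0$. Every distribution on $B_1$ is sub-Gaussian. Submanifolds are embedded and have no boundary, but need not be closed or connected.

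## 2. BACKGROUND ON OPTIMAL TRANSPORT

**Wasserstein distance.** For measures with finite second moments,
$$W_2^2(P_0,P_1)=\min\mathbb E\|Y-X\|^2,$$
where the minimum is over couplings $X\sim P_0$, $Y\sim P_1$. A coupling is optimal exactly when $Y\in\partial\Phi(X)$ almost surely for a convex function $\Phi$. For compactly supported measures, $\Phi$ can be taken finite on $\mathbb R^d$ [Vil03].

**Velocities.** Let each particle travel from $X$ to $Y$ in unit time. Its velocity is then a Lipschitz function of its position at time $1/2$. This is the classical parametrization of Minty [Min62].

**Proposition 2.1.**

*(a) For every convex $\Phi:\mathbb R^d\to\mathbb R$ there is a function $\psi$ whose gradient is $2$-Lipschitz and has graph $\{(\frac{x+y}2,\,y-x):y\in\partial\Phi(x)\}$.*

*(b) If $P_0,P_1$ are supported on $B_r$, every optimal coupling satisfies $Y-X=\nabla\psi(\frac{X+Y}2)$ for such a $\psi$ with $\|\nabla\psi\|\le2r$.*

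## 3. RESULTS OVERVIEW

We observe $n$ independent samples from each of $P_0$ and $P_1$, with empirical measures $\hat P_0$ and $\hat P_1$.

**Previous work.** For $d\ge5$, the plug-in estimator of $W_2^2$ converges at the rate $n^{-2/d}$ [CRL+20], which is optimal up to logarithms [NR22, MN24]. It adapts to the smaller of the intrinsic dimensions of the two marginals [HSM22], which gives no gain when both are full-dimensional. The uniform law of [FHN+19] was sharpened in [PPC25], and low-rank transport costs are studied in [SC22, SHR26]. The parametric rates in this line of work concern the regularized objective.

Closest to our work is the spiked transport model of Niles-Weed and Rigollet [NR22]. There the measures differ only on an $s$-dimensional *linear* subspace and share an independent component orthogonal to it. For $s>4$, under a transport inequality, they estimate $W_2$ at the rate $n^{-1/s}+\sqrt{d\log n/n}$ by searching over projections. Later results on spiked maps and approximate spikes [DNP22, KPA+23, WZG26] also use one global subspace. No such projection exists when the velocities lie on a curved manifold spanning $\mathbb R^d$, and we know of no earlier rate that exploits this structure.

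**Our contribution.** Fix $1\le R\le\sqrt d$, and let $\Omega$ be the open ball of radius $4R$ about the origin.

**Definition 1.** A *velocity field* is a gradient $v=\nabla\psi$ on $\Omega$ that is $2$-Lipschitz and satisfies $\|v\|\le2$. We write $\psi\in\Psi_s$ if $v$ takes its values in some $C^2$ submanifold of dimension at most $s$.

For $x,y\in B_R$, define
$$f_\psi(x)=\sup_{z\in\Omega}\{\psi(z)-\|x-z\|^2\},\qquad h_\psi(y)=\inf_{z\in\Omega}\{\psi(z)+\|y-z\|^2\}.$$
The first objective is concave and the second is convex. Their optimizers are thus the solutions of
$$z=x+v(z)/2,\qquad\text{respectively}\qquad z=y-v(z)/2,\tag{1}$$
which exist by Brouwer's theorem. Hence $f_\psi(x)=\max_{\|u\|\le1}\{\psi(x+u)-\|u\|^2\}$. In particular, $f_\psi$ and $h_\psi=-f_{-\psi}$ are $2$-Lipschitz and lie within $1$ of $\psi$.

**Definition 2.** A coupling $(X,Y)$ of measures on $B_R$ is *$(k,s)$-factored* if there are $\psi_1,\dots,\psi_k\in\Psi_s$ and a random label $J$ such that, almost surely,
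$$Y-X=\nabla\psi_J\Big(\frac{X+Y}2\Big),\qquad f_{\psi_J}(X)=\max_jf_{\psi_j}(X).$$
The set of pairs of sub-Gaussian measures on $B_R$ that admit such a coupling is $\mathcal M_{k,s}(R)$.

The second condition makes the motions of the fragments jointly optimal. It is vacuous when $k=1$. By Proposition 2.1, every pair on $B_1$ belongs to $\mathcal M_{1,d}(1)$, so the content of the model is that $k$ and $s$ are small.

We prove that $kd$ samples, up to logarithmic factors, suffice to estimate $W_2^2$ to any fixed accuracy in this model. In fixed dimension, the optimal exponent of $n$ is that of an $s$-dimensional problem.

## 4. REGULARIZATION VIA FACTORED VELOCITY FIELDS

For $\boldsymbol\psi=(\psi_1,\dots,\psi_k)\in\Psi_s^k$, put
$$S(\boldsymbol\psi)=2P_1\big(\max_jh_{\psi_j}\big)-2P_0\big(\max_jf_{\psi_j}\big).$$
Let $j(y)$ be the first index that maximizes $h_{\psi_j}(y)$.

**Proposition 4.1.** *For every coupling of measures $P_0,P_1$ on $B_R$,*
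$$\mathbb E\|Y-X\|^2-S(\boldsymbol\psi)\ \ge\ \frac12\,\mathbb E\Big\|\nabla\psi_{j(Y)}\Big(\frac{X+Y}2\Big)-(Y-X)\Big\|^2.$$
*In particular $S(\boldsymbol\psi)\le W_2^2(P_0,P_1)$. A coupling factored by $\boldsymbol\psi$ is optimal, and in that case $S(\boldsymbol\psi)=W_2^2(P_0,P_1)$.*

For $k=1$ this is a form of the stability inequalities in [LN21, Car23].

Let $\hat S$ be the same functional computed from $\hat P_0,\hat P_1$. Our estimator of $W_2^2$ and its population version are
$$\hat W_{k,s}=\sup_{\boldsymbol\psi\in\Psi_s^k}\hat S(\boldsymbol\psi),\qquad W_{k,s}=\sup_{\boldsymbol\psi\in\Psi_s^k}S(\boldsymbol\psi).$$
Maximizing an empirical dual over a restricted class follows [HR21, DNP22]. When $s=0$ the fields are constant, and
$$\hat W_{k,0}=2\sup_{v_j\in B_2,\ b_j\in\mathbb R}\Big\{\hat P_1\max_j\big(\langle v_j,\cdot\rangle+b_j-\tfrac12\|v_j\|^2\big)-\hat P_0\max_j\big(\langle v_j,\cdot\rangle+b_j\big)\Big\}.$$
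Thus the $k$ hubs of [FHN+19], which are positions, are replaced by $k$ velocities. In this case the model follows from an assumption on the displacements alone.

**Proposition 4.2.** *Let $P_0,P_1$ be supported on $B_R$, and suppose that the support of $P_0$ is convex. An optimal coupling whose displacement $Y-X$ takes at most $k$ values, all in $B_2$, is $(k,0)$-factored.*

## 5. THEORY

Our main result is a uniform law over all fields on all manifolds of dimension at most $s$. It does not assume that the model is correct.

**Theorem 3.** *Let $P_0,P_1$ be sub-Gaussian measures on $B_R$, and let $\Delta_{k,s}=\sup_{\boldsymbol\psi\in\Psi_s^k}\{\hat S(\boldsymbol\psi)-S(\boldsymbol\psi)\}$.*

*(a) If $kd\le n$, then*
$$\mathbb E\Delta_{k,s}\lesssim\Big(\frac{kd}n\Big)^{2/(s\vee4)}.$$

*(b) If $R=1$ and $k\le n$, then in every dimension*
$$\mathbb E\Delta_{k,s}\lesssim\Big(\frac kn\Big)^{2/((s+2)\vee4)}.$$

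Let $r_{k,s}$ be the smaller applicable bound, including its factor $C_s\Lambda^{C_s}$ with $C_s\ge1$. Let $b_{k,s}=W_2^2(P_0,P_1)-W_{k,s}$. This bias is nonnegative and vanishes on $\mathcal M_{k,s}(R)$.

**Corollary 4.** *Under the assumptions of Theorem 3:*

*(a) $\mathbb E|\hat W_{k,s}-W_2^2(P_0,P_1)|\le b_{k,s}+Cr_{k,s}$.*

*(b) Suppose $\hat S(\hat{\boldsymbol\psi})\ge\hat W_{k,s}-1/n$, and let $(X,Y)$ be an optimal coupling independent of the data. Then*
$$\mathbb E\Big\|\nabla\hat\psi_{\hat\jmath(Y)}\Big(\frac{X+Y}2\Big)-(Y-X)\Big\|^2\le2b_{k,s}+Cr_{k,s}.$$

*(c) Let $\tilde W=\max_{k,s}(\hat W_{k,s}-r_{k,s})$, over all $s\le n$ and all $k$ allowed by Theorem 3. Then*
$$\mathbb E|\tilde W-W_2^2(P_0,P_1)|\le\min_{k,s}\{b_{k,s}+Cr_{k,s}\}.$$

The velocities are therefore recovered along with the distance, and the distance can be estimated without knowing $k$ or $s$. For continuous maps, the result can be stated without Definition 2.

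**Corollary 5.** *Let $d\le n$, let $P_0$ be sub-Gaussian on $\mathbb R^d$, and let $P_1=T_\#P_0$, where $T:\mathbb R^d\to\mathbb R^d$ is a continuous gradient of a convex function. Suppose $T(x)-x\in K\cap B_2$ for all $x$, where $K$ is an $s$-dimensional $C^2$ submanifold. There is an estimator $\hat W$, depending only on the data and on $s$, such that*
$$\mathbb E|\hat W-W_2^2(P_0,P_1)|\lesssim(d/n)^{2/(s\vee4)}.$$

The bound is uniform over $K$, so it cannot be proved by covering a bounded family of manifolds. We use the fact that a gradient field with values in $K$ is constant on affine subspaces of codimension $s$. These subspaces can turn arbitrarily fast, but they cannot cross. We show that about $\delta^{-s}$ of them pass within $\delta$ of nearly all the mass of any sub-Gaussian measure, whatever $d$ is.

We turn to lower bounds. For a set $\mathcal M$ of pairs, let
$$\mathcal R_n(\mathcal M)=\inf_{\hat W}\sup_{\mathcal M}\mathbb E|\hat W-W_2^2(P_0,P_1)|.$$

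**Theorem 6.**

*(a) If $k\le n$ and $d\ge(s\vee1)+C\log k$, then*
$$\mathcal R_n(\mathcal M_{k,s}(1))\ge c_s\Lambda^{-4}(k/n)^{2/(s\vee4)}.$$

*(b) If $d>s\ge4$ and $n\ge C_s$, then*
$$\mathcal R_n(\mathcal M_{1,s}(1))\ge c_s\Lambda^{-1}\big\{(d/n)^{2/(s-1)}\wedge n^{-2/(s+1)}\big\}.$$

Under the condition in (a), the minimax rate is therefore $(k/n)^{2/(s\vee4)}$, up to logarithms, whenever $d$ is at most polylogarithmic in $n$. For $s\le2$ this holds however large $d$ is.

Part (b) shows that curvature has a cost in high dimension. Taking $d\approx n^{2/(s+1)}$ and $s\ge6$ rules out a bound $n^{-2/s}+\sqrt{d/n}$, in which $s$ and $d$ would enter through separate terms as they do for a linear spike.

Finally, neither convexity in Proposition 4.2 nor continuity in Corollary 5 can simply be dropped.

**Theorem 7.** *Let $d\ge6$ and $n\ge C_d$.*

*(a) Over pairs on $B_1$ that have an optimal coupling with at most three displacement values, the minimax risk is at least $c_dn^{-2/d}/\Lambda$.*

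*(b) There is a fixed one-dimensional smooth submanifold $K\subset B_2$ with the following property. Over pairs in which $P_0$ is sub-Gaussian with support $\mathbb R^d$ and some optimal coupling has $Y-X\in K$ almost surely, the minimax risk is at least $c_dn^{-2/(d-1)}/\Lambda$.*

## 6. EXAMPLES

**Fragmented hypercube.** The first experiment of [FHN+19] translates four pieces of $[-1,1]^d$. After rescaling by an absolute constant, the pair belongs to $\mathcal M_{4,0}(\sqrt d)$ by Proposition 4.2. Our estimator has error $\lesssim\sqrt{d/n}$, which gives the nearly linear sample size suggested by that experiment.

**Disk to annulus, and linear spikes.** Consider a spiked pair of sub-Gaussian measures on $B_R$ whose projections onto the spike $V$ lie in $B_1$. Apply Proposition 2.1 in $V$ and compose the potential with $\Pi_V$. This shows that the pair is $(1,\dim V)$-factored. After centering and rescaling, the second experiment of [FHN+19] thus has $s=2$, and the error is again $\lesssim\sqrt{d/n}$.

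**Curved velocities.** Let $K$ be a closed smooth $s$-dimensional submanifold through the origin with reach at least $8R$. On $\Omega$, the nearest-point projection onto $K$ is a $2$-Lipschitz gradient [Fed59]. Dividing it by $4R$ gives a velocity field with potential in $\Psi_s$. Its values can span $\mathbb R^d$ even when $s=1$. The proof of Theorem 6(b) gives rougher examples, in which many subpopulations each have their own direction of motion.

## 7. DISCUSSION

A few fragments, each moving with few degrees of freedom, are enough to remove the curse of dimensionality. A small set of displacements alone is not enough, by Theorem 7.

Our guarantees concern the estimator of §4. We do not analyze the FactoredOT algorithm, and we give no efficient algorithm. There is evidence of a computational barrier already for linear spikes [NR22].

One statistical question remains open. When $s\ge3$ and $d$ grows polynomially with $n$, our bounds need not match. In unrestricted dimension, the minimax rate for $k=1$ on the unit ball lies between $n^{-2/(s+1)}$ and $n^{-2/(s+2)}$, up to logarithms.

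## REFERENCES

[Car23] G. Carlier. Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport. *SIAM J. Optim.*, 2023.

[CL11] T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

[CRL+20] L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard and G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*, 2020.

[DNP22] V. Divol, J. Niles-Weed and A.-A. Pooladian. Optimal transport map estimation in general function spaces. arXiv:2212.03722.

[Fed59] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 1959.

[FHN+19] A. Forrow, J.-C. Hütter, M. Nitzan, P. Rigollet, G. Schiebinger and J. Weed. Statistical optimal transport via factored couplings. *AISTATS*, 2019. arXiv:1806.07348.

[Gro03] M. Gromov. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.*, 2003.

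[HN59] P. Hartman and L. Nirenberg. On spherical image maps whose Jacobians do not change sign. *Amer. J. Math.*, 1959.

[HR21] J.-C. Hütter and P. Rigollet. Minimax estimation of smooth optimal transport maps. *Ann. Statist.*, 2021.

[HSM22] S. Hundrieser, T. Staudt and A. Munk. Empirical optimal transport between different measures adapts to lower complexity. arXiv:2202.10434.

[KPA+23] M. Klein, A.-A. Pooladian, P. Ablin, E. Ndiaye, J. Niles-Weed and M. Cuturi. Learning elastic costs to shape Monge displacements. arXiv:2306.11895.

[LN21] W. Li and R. Nochetto. Quantitative stability and error estimates for optimal transport plans. *IMA J. Numer. Anal.*, 2021.

[LNS99] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[Min62] G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.

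[MN24] T. Manole and J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. *Ann. Appl. Probab.*, 2024.

[NR22] J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 2022.

[PPC25] L. Portales, E. Pauwels and E. Cazelles. Sample complexity of optimal transport barycenters with discrete support. arXiv:2505.21274.

[SC22] M. Scetbon and M. Cuturi. Low-rank optimal transport: approximation, statistics and debiasing. arXiv:2205.12365.

[SHR26] H. Schmidt, P. Halmos and B. Raphael. Transport clustering: solving low-rank optimal transport via clustering. arXiv:2603.03578.

[Vil03] C. Villani. *Topics in Optimal Transportation*. AMS, 2003.

[WZG26] Y. Wang, Z. Zhang and Z. Gao. Partial identification under high-dimensional potential outcomes and confounders via optimal transport. arXiv:2606.00847.

[Zha02] T. Zhang. Covering number bounds of certain regularized linear function classes. *J. Mach. Learn. Res.*, 2002.

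## APPENDIX A. Proofs of Propositions 2.1, 4.1 and 4.2

**Proof of Proposition 2.1.** (a) The function $G=\Phi+\|\cdot\|^2/2$ is strongly convex, so its conjugate $G^*$ is finite and differentiable. Set $\psi(z)=\|z\|^2-G^*(2z)$. We have $x=\nabla G^*(2z)$ exactly when $y=2z-x$ belongs to $\partial\Phi(x)$, and then $\nabla\psi(z)=y-x$. Monotonicity of $\partial\Phi$ gives
$$\|(y-x)-(y'-x')\|\le\|(y+x)-(y'+x')\|,$$
which is the Lipschitz bound.

(b) Let $\Gamma$ be the support of the coupling. Choose a finite convex $\Phi_0$ with $\Gamma\subset\partial\Phi_0$, and put $g_0=\Phi_0-\|\cdot\|^2/2$. Let $H(u)=\|u\|^2/2$ on $B_{2r}$ and $H(u)=2r\|u\|-2r^2$ elsewhere. Define
$$g(x)=\sup_{(x_0,y_0)\in\Gamma}\{g_0(x_0)+H(y_0-x_0)-H(y_0-x)\}.$$
Then $g$ is $2r$-Lipschitz and $\Phi=g+\|\cdot\|^2/2$ is convex. By the subgradient inequality for $\Phi_0$, the term indexed by $(x_0,y_0)$ attains the supremum at $x_0$. Hence $y_0\in\partial\Phi(x_0)$. Apply (a) to $\Phi$. ∎

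**Proof of Proposition 4.1.** Fix $x,y\in B_R$ and $\psi\in\Psi_s$. Put $z=(x+y)/2$ and $w=\nabla\psi(z)-(y-x)$. The objectives defining $f_\psi(x)$ and $h_\psi(y)$ have $4$-Lipschitz gradients, both equal to $w$ at $z$. Evaluating them at $z\pm w/4\in\Omega$ gives
$$f_\psi(x)\ge\psi(z)-\tfrac14\|y-x\|^2+\tfrac18\|w\|^2,\qquad h_\psi(y)\le\psi(z)+\tfrac14\|y-x\|^2-\tfrac18\|w\|^2.$$
Take $\psi=\psi_{j(y)}$, use $f_{\psi_{j(y)}}\le\max_jf_{\psi_j}$, and integrate. This proves the inequality.

For a factored coupling, the midpoint solves both equations in (1) for $\psi_J$. Hence
$$\max_jh_{\psi_j}(Y)-\max_jf_{\psi_j}(X)\ge h_{\psi_J}(Y)-f_{\psi_J}(X)=\tfrac12\|Y-X\|^2.$$
So $W_2^2\ge S(\boldsymbol\psi)\ge\mathbb E\|Y-X\|^2\ge W_2^2$. ∎

**Proof of Proposition 4.2.** Let the support $\Gamma$ of the coupling lie in $\partial\Phi$, with $\Phi$ finite, and put $g=\Phi-\|\cdot\|^2/2$. Let $v_1,\dots,v_k$ be the displacement values, with repetitions if needed. The sets $A_j=\{x:(x,x+v_j)\in\Gamma\}$ cover the support $A$ of $P_0$.

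Restrict $g$ to a segment in $A$ with unit direction $e$. Off a countable set, the derivative $g'(t)$ exists and belongs to the finite set $\{\langle v_j,e\rangle\}$. Moreover $g'(t)+t$ is nondecreasing. Thus $g'$ cannot decrease between two points whose distance is less than the smallest gap of this finite set. Chaining such points shows that $g'$ is nondecreasing, so $g$ is convex on $A$.

If $x\in A_j$ and $x'\in A$, the derivative of $g$ at $x$ in the direction $x'-x$ is at least $\langle v_j,x'-x\rangle$. By convexity, $x$ minimizes $g-\langle v_j,\cdot\rangle$ over $A$. Call the minimum $b_j$. Then $\langle v_j,\cdot\rangle+b_j\le g$ on $A$, with equality on $A_j$. The potentials $\psi_j=\langle v_j,\cdot\rangle+b_j-\|v_j\|^2/4$ have $f_{\psi_j}=\langle v_j,\cdot\rangle+b_j$ and satisfy Definition 2. ∎

## APPENDIX B. Proof of Theorem 3

In both parts $R\le\sqrt n$. We may assume that $n$ exceeds an absolute constant, since $\Delta_{k,s}\le16R$. The proof rests on two propositions, proved in Appendix C. Fix $\psi\in\Psi_s$ with $v=\nabla\psi$ taking values in $K$. For $z\in\Omega$, the *leaf* through $z$ is the affine subspace $z+(T_{v(z)}K)^\perp$.

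**Proposition B.1.** *For each leaf $L$, the field $v$ is constant on $L\cap\Omega$. Consequently, two leaves that meet in $\Omega$ coincide.*

This is a version of the classical developability of degenerate gradient maps [HN59]. The next statement is the main geometric step. It resembles a waist inequality [Gro03], but here the fibers are flat and the measure is essentially arbitrary.

**Proposition B.2.** *Let $Q$ be the law of $X+\xi$, where $X\in B_R$ is sub-Gaussian and $\xi\in B_1$ may depend on $X$. For each $\delta\in[1/n,1]$ there are $\lesssim\delta^{-s}$ leaves, all meeting $B_{3R}$, whose closed $\delta$-neighborhoods cover all but $n^{-3}$ of the mass of $Q$.*

**Approximation by one leaf.** Let $L$ meet $B_{3R}$. Write $v_L$ for the value of $v$ on it, and $\ell_L$ for the affine function tangent to $\psi$ along it. Put
$$a_L(x)=\ell_L(x)+\tfrac14\|v_L\|^2,\qquad d_L(x)=\operatorname{dist}(x+v_L/2,L),\qquad\omega(t)=t^2\wedge4t.$$
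The projection onto $L$ of a point $y\in B_{2R}$ has norm at most $\sqrt{13}R$, so it lies in $\Omega$. At that projection, $\psi-\ell_L$ and its gradient vanish. Therefore
$$|\psi(y)-\ell_L(y)|\le\omega(\operatorname{dist}(y,L)).$$
Taking $z=x+v_L/2$ in the definition of $f_\psi$ gives
$$f_\psi(x)\ge a_L(x)-\omega(d_L(x))\qquad\text{for all }x\in B_R.\tag{2}$$

Let $z(x)$ be the solution of $z=x+v(z)/2$ of least norm. If $\operatorname{dist}(z(x),L)\le\delta$, then
$$\|v(z(x))-v_L\|\le2\delta,\qquad d_L(x)\le2\delta,\qquad f_\psi(x)\le a_L(x)+\delta^2.\tag{3}$$
The first bound is the Lipschitz property, and it implies the second. The third uses $a_L(x)=\max_z\{\ell_L(z)-\|x-z\|^2\}$.

**Reduction.** Since $h_\psi=-f_{-\psi}$, it suffices to bound $\mathbb E\sup_F(P-\hat P)F$ for a sub-Gaussian $P$ on $B_R$, where $F$ ranges over all maxima, or over all minima, of $k$ functions $f_{\psi_j}$. We can subtract a common constant and replace any $\psi_j$ that is never active by a copy of another. We may thus assume $|\psi_j(0)|\le CR$ for all $j$.

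We use Dudley's bound in the following form. Suppose a class is bounded by $b$ and, on any $n$ points, has sup-norm $\varepsilon$-covers of log-cardinality at most $H(\varepsilon)$. Then, for $0<\varepsilon_0\le b$,
$$\mathbb E\sup_F|(P-\hat P)F|\le C\varepsilon_0+\frac C{\sqrt n}\int_{\varepsilon_0}^b\sqrt{1+H(\varepsilon)}\,d\varepsilon.\tag{4}$$
Throughout, $\delta_i=2^{-i}$.

**Proof of (a).** Put $r=(kd/n)^{2/(s\vee4)}$, and let $I\ge1$ be the first index with $\delta_I^2\le r$. For each $j\le k$ and $i\le I$, apply Proposition B.2 to $\psi_j$ at scale $\delta_i$, with $Q$ the law of $z(X)$ for $X\sim P$.

Define $F^i$ by replacing each $f_{\psi_j}$ in $F$ with the maximum of $a_L-\omega(d_L)$ over its leaves selected at scales $\delta_1,\dots,\delta_i$. By (2) and (3),
$$F^1\le\dots\le F^I\le F,\qquad P(F-F^i>5\delta_i^2)\le kn^{-3}\le n^{-2}.$$
All these functions are bounded by $CR$. Set
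$$D_i=(F^{i+1}-F^i)\wedge5\delta_i^2,\qquad\tilde F=F^1+\sum_{i<I}D_i.$$
Then $\tilde F\le F$ everywhere. Outside a set of $P$-measure $In^{-2}$, no truncation is active and $F-\tilde F\le5\delta_I^2$. Hence
$$(P-\hat P)F\le(P-\hat P)F^1+\sum_{i<I}(P-\hat P)D_i+5r+CRIn^{-2}.\tag{5}$$

The function $d_L$ is the Euclidean norm of at most $s$ affine forms, and $\omega$ is $8$-Lipschitz. Pad the lists of leaves by repetitions, and the lists of forms by zeros. Then $F^i$ is a fixed function of $N_i\lesssim k\delta_i^{-s}$ affine forms, with slopes in $B_2$ and intercepts bounded by $CR$. This function is $C_s$-Lipschitz in the sup norm of their values.

By Lemma F.1, the class of all $F^1$ has $H(\varepsilon)\lesssim kR^2/\varepsilon^2$ for $\varepsilon\le CR$. By (4) with $\varepsilon_0=R/\sqrt n$, its contribution to (5) is $\lesssim R\sqrt{k/n}\le\sqrt{kd/n}$.

The functions $D_i$ take values in $[0,5\delta_i^2]$. Discretizing the coefficients of the affine forms gives a $1/n$-cover of their class, uniformly on $B_R$, of log-cardinality $\lesssim kd\delta_i^{-s}$. Hoeffding's inequality yields
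$$\mathbb E\sup(P-\hat P)D_i\lesssim\delta_i^{2-s/2}\sqrt{kd/n}+1/n.$$
Since $I\le C\Lambda$ and $\delta_I^2\ge r/4$, the sum over $i$ is $\lesssim r$. This proves (a).

**Proof of (b).** Put $s'=(s+2)\vee4$. Fix $x_1,\dots,x_n\in B_1$ and $\delta=\delta_I\ge1/n$. We show that $\lesssim\delta^{-s'}$ bits determine all the values $f_\psi(x_t)$ to within $18\delta^2$.

The uniform measure on the $x_t$ is sub-Gaussian. Proposition B.2 therefore gives, for each $i\le I$, a list $\mathcal L_i$ of $\lesssim\delta_i^{-s}$ leaves that passes within $\delta_i$ of *every* $z(x_t)$. Discard leaves that cover none of these points. For $i\ge2$, each $L\in\mathcal L_i$ covers a point that is also covered by some $L'\in\mathcal L_{i-1}$. Call $L'$ its parent. By (3), $\|v_L-v_{L'}\|\le6\delta_i$. For $i=1$, put $v_{L'}=0$.

For every listed leaf, record its parent and the values $\langle v_L-v_{L'},x_t\rangle$ to accuracy $\delta^2/I$. By Lemma F.1, the number of bits is
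$$\lesssim\sum_{i\le I}\delta_i^{-s}\,\delta_i^2\,\delta^{-4}\lesssim\delta^{-s'}.$$
For $L\in\mathcal L_I$, also record the intercept of $a_L$ to accuracy $\delta^2$, and the values $d_L(x_t)$ to accuracy $\delta$. By the same lemma, this takes $\lesssim\delta^{-s-2}$ bits. The records determine $a_L(x_t)$ to within $2\delta^2$.

Decode $f_\psi(x_t)$ as the largest recorded $a_L(x_t)$ among leaves $L\in\mathcal L_I$ whose recorded $d_L(x_t)$ is at most $3\delta$. Every such leaf has $a_L(x_t)\le f_\psi(x_t)+16\delta^2$, by (2). A leaf covering $z(x_t)$ is among them and has $a_L(x_t)\ge f_\psi(x_t)-\delta^2$, by (3). This proves the claim.

The class of all $F$ thus has $H(\varepsilon)\lesssim k\varepsilon^{-s'/2}$ for $1/n\le\varepsilon\le C$. Apply (4) with $\varepsilon_0=(k/n)^{2/s'}$. ∎

## APPENDIX C. Proofs of Propositions B.1 and B.2

If $K$ has dimension zero, $v$ is constant and the only leaf is $\mathbb R^d$. Otherwise, decreasing $s$ if necessary, we may assume $\dim K=s\ge1$. Let $\Pi(z)$ be the projection onto $T_{v(z)}K$. Since $K$ is $C^2$, its tangent projection is locally Lipschitz, and hence so is $\Pi$.

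### C.1. Proof of Proposition B.1

Almost everywhere, $Dv$ is symmetric and has range in $T_vK$. Thus $Dv=Dv\,\Pi$, and $\|Dv(z)e\|\le2\|\Pi(z)e\|$. Integrate along almost every segment parallel to $e$, and use the continuity of $v$ and $\Pi$. For every segment in $\Omega$ we obtain
$$\|v(z+t_1e)-v(z+t_0e)\|\le2\int_{t_0}^{t_1}\|\Pi(z+te)e\|\,dt.$$
Now suppose $\Pi(z)e=0$. Whenever $v(z+te)$ is close to $v(z)$, the integrand is at most a constant times $\|v(z+te)-v(z)\|$. By Grönwall's lemma, the set of $t$ with $v(z+te)=v(z)$ is open. It is also closed in the interval $\{t:z+te\in\Omega\}$, and it contains $0$. It is therefore the whole interval. ∎

### C.2. Proof of Proposition B.2

**Step 1: integration along leaves.** We claim that there is a measure $\mu$ on the leaves such that, for every bounded Borel function $\rho$,
$$\int_\Omega\rho=\int\mu(dL)\int_{L\cap\Omega}\rho\,|q_L|\,d\mathcal H^{d-s}.\tag{6}$$
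Here $q_L$ is a polynomial on $L$ of degree at most $s$ that *depends on at most $s^2$ linear coordinates*.

Fix $z_0\in\Omega$, and let $V$ be the range of $\Pi(z_0)$. For $w$ in a small open disc about $z_0$ in $z_0+V$, the leaf through $w$ is parametrized by
$$\Xi(w,\xi)=w+\xi+A(w)\xi,\qquad\xi\in V^\perp,$$
where the linear map $A(w):V^\perp\to V$ is Lipschitz in $w$. Each of these leaves meets $z_0+V$ only once. By Proposition B.1, $\Xi$ is therefore injective on $\Xi^{-1}(\Omega)$. By invariance of domain, the image is an open neighborhood of $z_0$, and it is a union of sets $L\cap\Omega$.

At almost every $w$, the map $A$ is differentiable, and the Jacobian of $\Xi$ is
$$\det\big(I_V+D_w[A(w)\xi]\big).$$
This is the determinant of an $s\times s$ matrix whose entries are affine in $\xi$. The area formula gives (6) on the image, after a constant factor is absorbed into each $q_L$. Countably many such images cover $\Omega$. Removing from each disc the leaves already counted proves (6).

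**Step 2: reduction to bounded dimension.** Put $m=s^2\wedge(d-s)$ and $D=s+m$. Choose an $m$-dimensional subspace $E_L$ parallel to $L$ such that $q_L(y)$ depends only on $\Pi_{E_L}y$. Let $\pi_L$ be the nearest-point projection onto $L$.

Let $\chi$ be smooth on $[0,\infty)$ and vanish beyond $r^2$, and suppose $z+B_r\subset\Omega$. We claim that
$$\int_{\mathbb R^D}\chi(\|u\|^2)\,du=\int\mu(dL)\int_{E_L}\chi\big(\operatorname{dist}(z,L)^2+\|\xi\|^2\big)\,|q_L(\pi_Lz+\xi)|\,d\xi.\tag{7}$$

We apply (6) to a *signed* radial function whose $D$-dimensional marginals are given by $\chi$. It comes from the classical inversion of the Abel transform. Define
$$\mathcal A_j\varphi(t)=\int_{\mathbb R^j}\varphi(t+\|u\|^2)\,du.$$
These operators preserve smoothness and the property of vanishing beyond $r^2$. They satisfy $\mathcal A_i\mathcal A_j=\mathcal A_{i+j}$ and $\mathcal A_2\varphi(t)=\pi\int_t^\infty\varphi$. Hence, with $j=d-D$, the function $\varphi=\mathcal A_j[(-1/\pi)^j\chi^{(j)}]$ satisfies $\mathcal A_j\varphi=\chi$.

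Take $\rho(y)=\varphi(\|y-z\|^2)$ in (6). On the left, integrate out any $j$ coordinates. On each leaf, integrate out the $j$ directions orthogonal to $E_L$, along which $q_L$ is constant. This gives (7). Although $\rho$ may change sign, both integrands in (7) are nonnegative when $\chi$ is.

**Step 3: two estimates.** Define
$$G_L(z)=\max\{|q_L(y)|:y\in L,\ \|y-\pi_Lz\|\le1\}.$$
Let $F_L$ be the $D$-dimensional sum of $E_L$ and the normal space of $L$. All norms on polynomials of degree at most $s$ in at most $s^2$ variables are equivalent. Therefore
$$G_L(0)\le C_s\int_{E_L\cap B_1}|q_L(\pi_L0+\xi)|\,d\xi,\qquad G_L(z)\le C_s(1+\|\Pi_{F_L}z\|)^sG_L(0).\tag{8}$$

First use (7) at $z=0$, with $0\le\chi\le1$ equal to $1$ on $[0,t^2+1]$ and vanishing beyond $t^2+2$. This gives
$$\int_{\operatorname{dist}(0,L)\le t}G_L(0)\,\mu(dL)\le C_st^D\qquad(1\le t\le3R).\tag{9}$$
Next use (7) at $z\in B_{2R}$, with $0\le\chi\le1$ equal to $1$ on $[0,\delta^2/4]$ and vanishing beyond $\delta^2$. The left side is at least $c_s\delta^D$. The inner integral on the right is at most $C_s\delta^mG_L(z)$. Hence
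$$\int_{\operatorname{dist}(z,L)\le\delta}G_L(z)\,\mu(dL)\ge c_s\delta^s.\tag{10}$$

**Step 4: greedy covering.** Write $L^\delta$ for the closed $\delta$-neighborhood of $L$. Let $U$ be a Borel set with $Q(U)\ge n^{-3}$. Since $Q$ is supported on $B_{2R}$, we can integrate (10) over $U$:
$$c_s\delta^sQ(U)\le\int\mu(dL)\int_{U\cap L^\delta}G_L(z)\,Q(dz).$$
Only leaves meeting $B_{3R}$ contribute. For each fixed $L$ and $t>1$, a union bound over an orthonormal basis of $F_L$ gives
$$Q(\|\Pi_{F_L}z\|>t)\le2De^{-(t-1)^2/(2D)}.$$
On the other hand, if $z\in L^\delta$ and $\|\Pi_{F_L}z\|\le t$, then $\operatorname{dist}(0,L)\le t+1$. Split the inner integral into these two cases, and use (8) and (9):
$$c_s\delta^sQ(U)\le C_st^{s+D}\sup_LQ(U\cap L^\delta)+C_sR^{s+D}e^{-(t-1)^2/(2D)}.$$
We have $R\le\sqrt n$ and $\delta^sQ(U)\ge n^{-s-3}$. For $t=C_s'\sqrt\Lambda$ with $C_s'$ large enough, the last term is at most half of the left side. So some leaf covers a fraction at least $c_s\delta^s\Lambda^{-(s+D)/2}$ of the mass of $U$.

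Apply this repeatedly to the set not yet covered. Its mass falls below $n^{-3}$ after $\lesssim\delta^{-s}$ steps. ∎

## APPENDIX D. Proofs of Corollaries 4 and 5

**Proof of Corollary 4.** Note that $\Delta_{k,s}\ge0$ and $r_{k,s}\ge R\sqrt{\Lambda/n}$.

(a) Proposition 4.1 gives $\hat W_{k,s}\le W_2^2+\Delta_{k,s}$. For each fixed $\boldsymbol\psi$, we have $\hat W_{k,s}\ge\hat S(\boldsymbol\psi)$ and $\mathbb E|\hat S(\boldsymbol\psi)-S(\boldsymbol\psi)|\le CR/\sqrt n$. Let $S(\boldsymbol\psi)$ tend to $W_{k,s}$.

(b) We have $W_2^2-S(\hat{\boldsymbol\psi})\le W_2^2-\hat W_{k,s}+1/n+\Delta_{k,s}$. Apply (a) and Proposition 4.1.

(c) Changing one observation changes $\Delta_{k,s}$ by at most $8R/n$. The bounded differences inequality, applied to at most $n(n+1)$ pairs $(k,s)$, gives
$$\mathbb E(\tilde W-W_2^2)_+\le\mathbb E\max_{k,s}(\Delta_{k,s}-\mathbb E\Delta_{k,s})_+\le CR\sqrt{\Lambda/n}.$$
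In the other direction, use $\tilde W\ge\hat W_{k,s}-r_{k,s}$ and (a). ∎

**Proof of Corollary 5.** By Proposition 2.1(a), the coupling $(X,T(X))$ is generated by a $2$-Lipschitz gradient $v:\mathbb R^d\to K\cap B_2$. Condition on $\|X\|_\infty\le4\sqrt\Lambda$, an event of probability at least $1-n^{-2}$. The conditioned coupling is still optimal, and its cost changes by at most $Cn^{-2}$.

Divide both coordinates by $\lambda=C\sqrt\Lambda$. For $C$ large, the resulting pair belongs to $\mathcal M_{1,s}(\sqrt d)$, with field $z\mapsto v(\lambda z)/\lambda$.

Compute $\hat W_{1,s}$ from the data divided by $\lambda$, multiply by $\lambda^2$, and clip the result to $[0,4]$. Return $0$ if a rescaled point lies outside $B_{\sqrt d}$. The actual data can be coupled to conditioned data so that they agree with probability at least $1-2/n$. Corollary 4(a) finishes the proof. ∎

## APPENDIX E. Proofs of Theorems 6 and 7

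As in [NR22], we reduce to the estimation of a total variation distance. For $\theta\in[-1,1]^N$, write $\kappa(\theta)=N^{-1}\sum_i|\theta_i|$. In each construction one marginal is known. The other has $N$ *sites* of two atoms each, with masses $(1\pm\theta_i)/(2N)$. This is the experiment of Lemma F.2.

### E.1. Proof of Theorem 6(a)

Let $V=\mathbb R^{s\vee1}\subset\mathbb R^d$ and $r=1/20$. If $k\ge2$, a standard packing gives $c_1,\dots,c_k\in V^\perp$ of norm $1/4$ with pairwise inner products at most $1/32$. If $k=1$, take $c_1=0$. Given optimal couplings $(X_j,Y_j)$ of measures on $V\cap B_r$ and an independent uniform label $J$, set
$$X=c_J+X_J,\qquad Y=2c_J+Y_J.\tag{11}$$
Let $\varphi_j$ be the potential on $V$ given by Proposition 2.1(b), with $\varphi_j(0)=0$, and put $\psi_j(z)=\langle c_j,z\rangle+\varphi_j(\Pi_Vz)$. On the support of $X$,
$$\big|f_{\psi_j}(x)-\langle c_j,x\rangle-\|c_j\|^2/4\big|\le3r^2.$$
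Since $6r^2<1/16-1/32$, the label $J$ is maximizing. So (11) is $(k,s\vee1)$-factored, and its cost is $\|c_1\|^2$ plus the average of the $k$ costs.

**The case $s\ge1$.** Choose $m$ points $u\in V\cap B_{r/2}$ that are $3\delta$-separated, where $\delta=c_sm^{-1/s}\le r$. Let $X_j$ be uniform on the atoms $u\pm\delta e_1/2$, and let $Y_j$ give them masses $(1\pm\theta_{j,u})/(2m)$. Distinct atoms are at least $\delta$ apart, so it is optimal to move only the excess mass within each site. With $N=km$,
$$W_2^2=\|c_1\|^2+\delta^2\kappa(\theta)/2.$$
Lemma F.2 with $m=1$ gives the lower bound $c_s\sqrt{k/n}/\Lambda$. With $m=\lceil n/k\rceil$ it gives $c_s(k/n)^{2/s}/\Lambda$.

**The case $s=0$.** Suppose first that $k$ is bounded by an absolute constant. Let $P_0$ have a density with finite Fisher information on the segment $[-1/2,1/2]e_1$. Its translates by $e_1/4$ and by $(1/4+c/\sqrt n)e_1$ cannot be reliably distinguished, which gives the bound $c/\sqrt n$.

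For large $k$, use $N=\lfloor k/(C\log k)\rfloor$ of the vectors $c_j$. Take $p,a,\Theta$ from Lemma F.2, and put $\varepsilon=c'/p^2$ with $c'$ small. For $U$ uniform on $[-1,1]$ and $\theta_j\in\Theta$, let
$$X_j=\varepsilon\operatorname{sign}(U+\theta_j),\qquad Y_j=\tfrac r2\operatorname{sign}(U)+2\varepsilon\,\#\{t\in\Theta:U>-t\}.$$
The law of $Y_j$ is known, and $\mathbb P(X_j=\pm\varepsilon)=(1\pm\theta_j)/2$.

The displacement $Y_j-X_j$ is nondecreasing in $U$ and takes at most $Cp$ values. Hence some $u_*\in[-2r,2r]$ separates, weakly, the values used at $-\varepsilon$ from those used at $\varepsilon$. To each value $u$ used at $x_0\in\{\pm\varepsilon\}$, attach the affine function $x\mapsto u_*x_0+u(x-x_0)$. Each of these functions is maximal among them at its own $x_0$, and all are bounded by $3r^2$ at $\pm\varepsilon$. Adding $\langle c_j,\cdot\rangle$ and arguing as above shows that (11) is $(CpN,0)$-factored. The constant in the definition of $N$ can be chosen so that $CpN\le k$.

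Only the cross term of $\mathbb E(Y_j-X_j)^2$ depends on $\theta_j$. The signs of $U+\theta_j$ and $U$ differ with probability $|\theta_j|/2$, so
$$\mathbb E(Y_j-X_j)^2=\text{const}+\varepsilon r\,g(\theta_j),\qquad\big|g(t)-|t|\big|\le Cp\varepsilon|t|.$$
For $c'$ small, Lemma F.2 applies to $g$. The risk is at least $c\varepsilon a/p\ge c\Lambda^{-4}\sqrt{k/n}$. ∎

### E.2. Proof of Theorem 6(b)

Put
$$m=(d-s+1)\wedge\lfloor n^{2/(s+1)}\rfloor\ge2,\qquad\delta=\tfrac12(m/n)^{1/(s-1)}.$$
Then $\delta\sqrt m\le1/2$ and $n^{-1/3}/2\le\delta\le n^{-1/(s+1)}$. We work in $\mathbb R^{s-1}\times\mathbb R^m$, with coordinates $(x',x'')$, and leave any other coordinates fixed.

Let $u$ range over a maximal $100\delta$-separated subset of $B_{1/4}\subset\mathbb R^{s-1}$, and let $i\le m$. The number $N$ of pairs $(u,i)$ lies between $c_sn$ and $C_sn$. Let $P_0$ be uniform on the atoms
$$\big(u\pm\delta e_1/2,\ \delta\sqrt m\,e_i\big),$$
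and let $P_1$ give masses $(1\pm\theta_{u,i})/(2N)$ to the atoms
$$\big(3u/2\pm\delta e_1/2,\ \delta\sqrt m\,e_i\big).$$
All atoms lie in $B_1$. Couple the measures within each site, matching equal signs as far as possible. We show that this coupling is $(1,s)$-factored.

Let $\sigma_{u,i}\in\{\pm1\}$ be the sign of $\theta_{u,i}$, and let $\tau_u=m^{-1/2}\sum_i\sigma_{u,i}e_i$. Near $u$, use the coordinates $w=x'-u$ and $t=\langle\tau_u,x''\rangle$. Define
$$\beta(w,t)=\tfrac34\|w\|^2+\tfrac12t^2,\qquad\alpha(w,t)=\delta^2+\max_{\sigma=\pm1}\Big\{\sigma\delta t+\tfrac\delta2\big|w_1+\tfrac{\sigma\delta}2\big|\Big\}.$$
We have $\alpha<\beta$ when $\|(w,t)\|\ge5\delta$. Set
$$\Phi(x)=\tfrac34\|x'\|^2+\tfrac12\|x''\|^2+\sum_u(\alpha-\beta)_+\big(x'-u,\langle\tau_u,x''\rangle\big).$$
Where $\|x'-u\|<6\delta$, this function is the sum of an affine function, $(\|x''\|^2-t^2)/2$, and $\alpha\vee\beta$. Elsewhere it is locally a convex quadratic. So $\Phi$ is convex.

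At the source atoms of site $(u,i)$ we have $t=\sigma\delta$ with $\sigma=\sigma_{u,i}$. There $\alpha>\beta$, and only the term of $\alpha$ indexed by $\sigma$ is active. Its derivative in $t$ equals $t$. Its subdifferential in $w_1$ is $[-\delta/2,\delta/2]$ at $w_1=-\sigma\delta/2$, and $\{\sigma\delta/2\}$ at $w_1=\sigma\delta/2$. Hence the coupling lies in $\partial\Phi$.

Now let $y\in\partial\Phi(x)$ be arbitrary. If $\|x'-u\|\le5\delta$ for some $u$, then $y'-x'$ is within $13\delta$ of $u/2$, and $y''-x''$ is a multiple of $\tau_u$ of norm at most $6\delta$. Otherwise $y-x=(x'/2,0)$.

The points $u/2$ are $50\delta$-separated, and the unit sphere of $\mathbb R^m$ is connected. So there is a smooth map $\tau$ from $\mathbb R^{s-1}$ to that sphere which equals $\tau_u$ within distance $20\delta$ of each $u/2$. All displacements lie in the $s$-dimensional submanifold
$$K=\{(b,\lambda\tau(b)):b\in\mathbb R^{s-1},\ \lambda\in\mathbb R\}.$$
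They have norm at most $2$ whenever the midpoint lies in $B_4$. By Proposition 2.1(a), the pair belongs to $\mathcal M_{1,s}(1)$.

The cost of the coupling is
$$W_2^2=\frac1{4N}\sum_{u,i}\|u\|^2+\frac\delta{2N}\sum_{u,i}u_1\theta_{u,i}+\frac{\delta^2}2\kappa(\theta).$$
The first term is known, and a sample mean estimates the second with expected error at most $\delta/\sqrt n$. By Lemma F.2, the risk is at least $c_s\delta^2/\Lambda-\delta/\sqrt n$. Since $\delta\ge n^{-1/3}/2$ and $d-s+1\ge d/s$, this proves the claim for large $n$. ∎

### E.3. Proof of Theorem 7

For (a), use the construction of §E.1 with $k=1$, $s=d$ and $m=n$. Its displacements are $0$ and $\pm\delta e_1$.

For (b), let $K$ be the union of the open segments
$$(-1,1)e_1\qquad\text{and}\qquad(-1,1)e_i\pm(i/d)e_d,\quad1\le i<d.$$
Their closures are disjoint, so $K$ is a smooth submanifold. Take $\delta=c_dn^{-1/(d-1)}$ and $n$ sites $u\in(10\delta\mathbb Z)^{d-1}\times\{0\}$ in $B_{1/2}$. As before, use the atoms $u\pm\delta e_1/2$, with uniform source masses and target masses $(1\pm\theta_u)/(2n)$.

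Let $\eta:\mathbb R\to[0,\delta^2/2]$ be the continuous function that vanishes to the left of $-\delta/2$, has derivative $\delta/2-t$ on $(-\delta/2,\delta/2)$, and is constant afterwards. Then $\eta(t)+t^2/2$ is convex. For every lattice point $u$, define $g_0(x)=\eta(\sigma_u(x_1-u_1))$ on the column $\max_{i<d}|x_i-u_i|<5\delta$. Here $\sigma_u\in\{\pm1\}$ is the sign of $\theta_u$, chosen arbitrarily if $u$ is not a site. Put $g_0=0$ on the walls of the columns, and set
$$g(x)=g_0(x)\vee\max_{i<d}\Big\{\delta^2-\tfrac12\operatorname{dist}(x_i,5\delta+10\delta\mathbb Z)^2+\tfrac id|x_d|\Big\}.$$
The second term dominates near the walls, and the first dominates near the atoms. Thus $\Phi=g+\|\cdot\|^2/2$ is locally a maximum of convex functions, and hence convex. Its subdifferential contains the coupling that moves the excess mass within each site. Moreover $\nabla g\in K$ almost everywhere.

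Mix this coupling, with weights $1-n^{-2}$ and $n^{-2}$, with the law of $(Z,\nabla\Phi(Z))$ for a standard Gaussian $Z$. The mixture is optimal, its displacements lie in $K$, and its source is sub-Gaussian with full support. Its cost is $\delta^2\kappa(\theta)/2+O(n^{-2})$. With probability at least $1-2/n$, no observation comes from the second component. Since estimators may be clipped to $[0,4]$, Lemma F.2 gives a risk of at least $c\delta^2/\Lambda-C/n$. ∎

## APPENDIX F. Additional lemmas

Both lemmas use known arguments, which we include for completeness. The first is a covering bound of Zhang [Zha02].

**Lemma F.1.** *Let $x_1,\dots,x_n\in B_R$. The set $\{(\langle a,x_t\rangle)_{t\le n}:\|a\|\le\alpha\}$ has a sup-norm $\varepsilon$-cover of cardinality at most $(2n+1)^{\alpha^2R^2/\varepsilon^2}$.*

*Proof.* Start from $a'=0$. While $|\langle a-a',x_t\rangle|>\varepsilon$ for some $t$, add $\pm\varepsilon x_t/R^2$ to $a'$, with the sign of that inner product. Each step decreases $\|a-a'\|^2$ by at least $\varepsilon^2/R^2$. So there are at most $\alpha^2R^2/\varepsilon^2$ steps, and at each one we either stop or make one of $2n$ moves. ∎

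The second is the moment-matching method of [LNS99, CL11].

**Lemma F.2.** *Suppose we observe $n$ independent copies of $(I,\zeta)$, where $I$ is uniform on $\{1,\dots,N\}$ and $\zeta\in\{\pm1\}$ has conditional mean $\theta_I$. Put $a=1\wedge\sqrt{N/n}$.*

*(a) Let $N$ exceed an absolute constant, and put $p=\lceil C\log N\rceil$. There is a set $\Theta\subset[-a,a]$ of at most $2p+4$ points with the following property. If $|g(t)-|t||\le ca/p$ on $\Theta$, every estimator of $N^{-1}\sum_ig(\theta_i)$ has expected error at least $ca/p$ for some $\theta\in\Theta^N$.*

*(b) For every $N\ge1$, every estimator of $\kappa(\theta)$ has worst-case expected error at least $ca/\log(eN)$ over $[-1,1]^N$.*

*Proof.* For every $p$ there are two probability measures on $[-1,1]$ with the same first $p$ moments whose first absolute moments differ by at least $c_0/p$ [LNS99, CL11]. By Carathéodory's theorem, each may be taken to have at most $p+2$ atoms. Rescale them to $[-a,a]$, call them $\nu_0$ and $\nu_1$, and let $\Theta$ be the union of their supports. Draw the $\theta_i$ independently from $\nu_0$ or from $\nu_1$.

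Condition on the observed indices, and let $n_i$ be the number equal to $i$. The sites are then independent. The signs at site $i$ have density $\int\prod_l(1+t\zeta_l)\,d\nu(t)$ with respect to uniform signs. By Parseval's identity, the squared $L^2$ distance between the two densities is at most $4\sum_{j>p}\binom{n_i}ja^{2j}$. Since $\mathbb E\binom{n_i}j\le(n/N)^j/j!$, the total variation distance between the two laws of the data is at most
$$N\Big(\sum_{j>p}1/j!\Big)^{1/2}\le\frac14.$$

If $c\le c_0/4$, the two prior means of $N^{-1}\sum_ig(\theta_i)$ differ by some $\gamma\ge c_0a/(2p)$. Its standard deviation under either prior is at most $2a/\sqrt N$. For large $N$ it therefore lies within $\gamma/4$ of its mean with probability at least $7/8$. Thresholding an estimator halfway between the means gives a test, whose two error probabilities sum to at least $3/4$. Under one of the priors, the estimator must then err by at least $\gamma/4$ with probability at least $1/4$.

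This proves (a), and (b) for large $N$. For bounded $N$, compare $\theta=0$ with the vector whose entries all equal $1/(2\sqrt n)$. ∎
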